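# Where to Differentiate the Generating Function: High-SNR Efficiency of CONFAC Blind Identification of PSK Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*— The constrained factor (CONFAC) approach identifies a complex mixture from second-order derivatives of the cumulant generating function at chosen points. This work asks whether the points can be placed so that the estimate is as accurate as if the symbols were known. We consider $N$ sensors, $K\le\min\{N(N+1)/2,(N-1)^2+1\}$ uniform $q$-PSK sources ($q\ge4$ even), a generic mixing matrix and white Gaussian noise. We study the large-sample error of the Frobenius least squares fit at high signal-to-noise ratio (SNR). When the derivatives are denoised by subtracting their value at the origin, the error has a floor that no choice of points removes. When the known noise covariance is subtracted instead, points spread uniformly over a cube attain the order of the known-symbol Cramér–Rao bound exactly when their range is of order $\sqrt{\mathrm{SNR}}$. The best efficiency of well-conditioned designs is then within $O(K^{-1/2})$ of the fraction of constellation points that are vertices of its convex hull. For large arrays, the best efficiency over all designs, which may depend on the mixing matrix, jumps from one to zero at $K/N=4q/(3q-4)$. This threshold is $2$ for 4-PSK and $8/5$ for 8-PSK. In comparison, every regular estimator based on moments of order at most $2(K-N)+1$ has an error floor.**

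***Index Terms*— Blind identification, CONFAC decomposition, Cramér–Rao bound, generating function, phase transition.**

## I. Introduction

Derivatives of the second characteristic function, taken away from the origin, are an alternative to higher-order cumulants in blind identification. They were introduced by Yeredor [1] and applied to underdetermined mixtures in [2], [3]. For complex sources, de Almeida, Luciani, Stegeman and Comon [4] showed that the second-order derivatives of the cumulant generating function (CGF) follow a CONFAC decomposition. In their experiments with 4-PSK and 8-PSK sources, this approach outperformed fourth- and sixth-order methods [5], [6] at high SNR. They used a wider range of differentiation points at high SNR, noted that the method needs a low level of underdeterminacy, and left the theory of the choice of points open.

The closest statistical studies are those of Slapak and Yeredor, who derived optimal weights [7] and a data-driven criterion for selecting the points [8] in source separation. With optimal matrix weights, characteristic function methods can approach full efficiency in parametric models [9]. The sensitivity at zeros of the characteristic function has recently been examined for equally spaced mixtures of binary sources [10]. It is also known that modulus and alphabet constraints permit very accurate estimation by dedicated methods [11], [12], and that mixing directions can be read from the edges of the observed constellation [13]. To our knowledge, the best accuracy obtainable by choosing the points of a least squares derivative fit has not been determined.

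In this work, we ask whether such a fit, which imposes no alphabet constraint, can match an estimator that knows all the transmitted symbols.

*Contributions:* Under the assumptions of Section II, and in the large-sample limit, we obtain the following results.

- Denoising at the origin creates an error floor, uniformly over all choices of points. Regular moment methods of order at most $2(K-N)+1$ also have a floor.
- When the noise covariance is subtracted instead, uniformly distributed points attain the Cramér–Rao rate if and only if their range is of order $\sqrt{\mathrm{SNR}}$.
- For the same estimator, we construct a design with an explicit high-SNR efficiency guarantee, and bound the efficiency of every other design. These bounds locate a phase transition at $K/N=4q/(3q-4)$.

For 4-PSK, the geometric count behind the transition is Cover's [14]; see also [15]. Our contribution is to show that this count governs the accuracy of the estimator. The main tool is a positivity property, which prevents the errors caused by sample correlations between sources from canceling between points.

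This paper is organized as follows. Section II formulates the problem. Section III treats error floors, Section IV uniformly distributed points, and Section V optimal points. Section VI concludes the paper.

*Notations:* We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $\langle x,y\rangle=\Re(x^Hy)$. The real outer product is $x\circ y$, and $x\vee y=x\circ y+y\circ x$. Norms are Euclidean or Frobenius. A real symmetric operator on $\mathbb C^N$ has the form $x\mapsto Ax+S\bar x$, with $A$ Hermitian and $S$ complex symmetric. We denote it by $[A,S]$, so that
$$\|[A,S]\|^2=2\|A\|^2+2\|S\|^2,\qquad x\vee y=\tfrac12[xy^H+yx^H,\;xy^T+yx^T].$$
Unless otherwise stated, positive constants $c,C$ and those implicit in $\asymp$ depend only on the mixing matrix and on $q$.

## II. Problem Formulation

### A. Model

We observe $M$ independent samples of
$$z=Hs+\sigma e,\qquad H=[h_1,\dots,h_K]\in\mathbb C^{N\times K},$$
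where $N,K\ge2$ and $0<\sigma\le1$. The noise $e$ is standard Gaussian in $\mathbb R^{2N}$. The source vector $s$ is independent of $e$ and uniform on $\mathcal A^K$, where $\mathcal A=\{1,\omega,\dots,\omega^{q-1}\}$, $\omega=\exp(2\pi i/q)$, and $q\ge4$ is even.

Let $\Pi_k$ be the projector onto the complex orthogonal complement $h_k^\perp$. We assume throughout:

**H1.** The matrices $h_kh_k^T$ are linearly independent over $\mathbb C$.

**H2.** For each $k$, the matrices $\Pi_kh_lh_l^H\Pi_k$, $l\ne k$, are linearly independent.

**H3.** If each $E_k$ is $\{0\}$, $\mathbb C$, or a real line spanned by a difference of two symbols, then $\dim_{\mathbb R}\sum_kE_kh_k=\min\{2N,\sum_k\dim_{\mathbb R}E_k\}$.

These conditions hold for almost every $H$ when $K\le\min\{N(N+1)/2,(N-1)^2+1\}$. Indeed, they are finitely many maximal rank conditions, each of which can be met. For H1 and H2, rank-one matrices span the relevant spaces. For H3, fill $\mathbb C^N$ coordinate by coordinate, using the planes first and then the lines in pairs.

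### B. The CONFAC estimator

Let $X(\xi)$ be the Hessian of $\Phi(\xi)=\log\mathrm E\exp\langle\xi,z\rangle$. Its blocks are the three derivative types of [4]. Introduce the product distribution $p_\xi(s)\propto\exp\langle\xi,Hs\rangle$, with expectation $\mathrm E_\xi$, and put
$$m_k=\mathrm E_\xi s_k,\qquad v_k=\tfrac12\mathrm E_\xi|s_k-m_k|^2,\qquad d_k=\tfrac12\mathrm E_\xi(s_k-m_k)^2 .$$
Then $|d_k|\le v_k$, and the CONFAC decomposition reads
$$X(\xi)=\sum_k[v_kh_kh_k^H,\;d_kh_kh_k^T]+\sigma^2I. \tag{1}$$

As $v_k\in\mathbb R$ and $d_k\in\mathbb C$ vary freely, the sum in (1) describes a space of dimension $3K$. Let $P=P_H$ project onto its orthogonal complement. This projector acts separately on the two parts of $[A,S]$, and it is complex linear on the second.

A *design* is a compactly supported probability measure $\nu$ on $\mathbb R^{2N}$. A finite list of points corresponds to the uniform measure on that list. Let $\widehat X$ be the Hessian of the empirical CGF. Eliminating the free coefficients from the least squares fit leaves the criterion
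$$\int\|P_{H'}\widehat Y(\xi)\|^2\,d\nu(\xi), \tag{2}$$
to be minimized over $H'$. We compare two denoising rules:

- the *origin reference* $\widehat Y(\xi)=\widehat X(\xi)-\widehat X(0)$, used in [4];
- the *noise reference* $\widehat Y(\xi)=\widehat X(\xi)-\sigma^2I$.

*Remark 1:* Criterion (2) ties the two copies of the mixing matrix and counts the mixed derivative block twice, as it occurs in the Hessian. The algorithm of [4] counts that block once. Our results concern (2).

### C. Asymptotic error

We remove the scaling ambiguity by writing $H'=H+U$, with $U=[u_1,\dots,u_K]$ in $\mathcal U=\prod_kh_k^\perp$. Define
$$D_\xi U=P\sum_k\big[v_k(u_kh_k^H+h_ku_k^H),\;d_k(u_kh_k^T+h_ku_k^T)\big].$$
If $U$ is supported on column $k$, then
$$\|D_\xi U\|\asymp v_k\|U\|. \tag{3}$$
For the lower bound, suppose that $u_kh_k^H+h_ku_k^H=\sum_l\alpha_lh_lh_l^H$. Multiplying by $\Pi_k$ on both sides gives $\alpha_l=0$ for $l\ne k$, by H2. Multiplying only on the left then gives $u_k=0$.

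The matrix $X(\xi)$ is the covariance of the exponentially tilted observations. The influence function of $\widehat X(\xi)$ is therefore
$$\exp(\langle\xi,z\rangle-\Phi)\,\{(z-\nabla\Phi)\circ(z-\nabla\Phi)-X(\xi)\}.$$
Put $y_k=(s_k-m_k)h_k$, $y=\sum_ky_k$ and $\tilde e=e-\sigma\xi$. Applying $P$ to this influence function gives
$$F_\xi=q^Kp_\xi(s)\exp\!\Big(\frac{\|e\|^2-\|\tilde e\|^2}{2}\Big)\,P\{y\circ y+\sigma\,y\vee\tilde e+\sigma^2(\tilde e\circ\tilde e-I)\}. \tag{4}$$

With the noise reference, the residual in (2) equals $P(\widehat X-X)-D_\xi U$ to first order. Define
$$J=\int D_\xi^TD_\xi\,d\nu,\qquad \psi=J^{-1}\int D_\xi^TF_\xi\,d\nu,\qquad V=\mathrm E\|\psi\|^2. \tag{5}$$
With the origin reference, replace $D_\xi,F_\xi$ by $D_\xi-D_0$ and $F_\xi-F_0$.

We call a design *admissible* if $J$ is nonsingular. The implicit function theorem then gives a unique local minimizer $\widehat U$ near zero, with probability tending to one. By the delta method [16, Ch. 19–20], $\sqrt M\,\widehat U$ is asymptotically normal with the covariance of $\psi$. Thus $V/M$ is its asymptotic mean square error.

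When the symbols are known, the Fisher information per sample is $\sigma^{-2}I$ on $\mathcal U$. We define the efficiency relative to this Cramér–Rao bound as
$$\mathrm{eff}=2K(N-1)\sigma^2/V .$$

We record some elementary facts. Let $s_k'$ be an independent copy of $s_k$ under $p_\xi$. Since $v_k=\frac14\mathrm E_\xi|s_k-s_k'|^2$ and the alphabet is finite,
$$v_k\asymp1-\max_a\Pr{}_\xi(s_k=a),\qquad \mathrm E_\xi|s_k-m_k|\le Cv_k. \tag{6}$$
Moreover, $P(y\circ y)=\sum_{k<l}P(y_k\vee y_l)$. Hence
$$\|F_\xi\|\le C\exp\!\Big(\frac{\|e\|^2-\|\tilde e\|^2}{2}\Big)(1+\|\tilde e\|^2)\Big(\sum_{k<l}v_kv_l+\sigma\sum_kv_k+\sigma^2\Big). \tag{7}$$
The exponential factor in (4) makes $\tilde e$ standard Gaussian. Consequently,
$$\mathrm E[F_\xi\mid s]=q^Kp_\xi(s)\,P(y\circ y), \tag{8}$$
$$\mathrm E[F_\xi\langle e,x\rangle\mid s]=\sigma q^Kp_\xi(s)\,P\{y\vee x+\langle\xi,x\rangle\,y\circ y\}. \tag{9}$$
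Take $x=Us$ in (9) and average over $s$. The first term gives $\sigma D_\xi U$. The second vanishes, because for $k\ne l$ the matrix $y_k\vee y_l$ is orthogonal under $p_\xi$ to every function of a single source. Therefore
$$\mathrm E[\psi\,\langle e,Us\rangle]=\sigma U,\qquad U\in\mathcal U. \tag{10}$$
In particular, Bessel's inequality gives $\mathrm{eff}\le1$.

## III. Error Floors

### A. A positivity property

Put $\epsilon_k=\frac12-v_k=\frac12|m_k|^2$. At the origin, $\epsilon_k=d_k=0$.

*Lemma 1:* At every point, $|d_k|\le\epsilon_k$.

*Proof:* See Appendix I.

*Lemma 2:* For every admissible design and all $k\ne l$,
$$\int v_k^2v_l\,d\nu\le C\|J\|\sqrt V\quad\text{(noise reference)}, \tag{11}$$
$$\int\epsilon_k^2\,d\nu\le C\|J\|\sqrt V\quad\text{(origin reference)}. \tag{12}$$

*Proof:* For $\alpha,\beta\in\mathbb C$, set
$$Z(\alpha,\beta)=P[\alpha h_kh_l^H+\bar\alpha h_lh_k^H,\;\beta(h_kh_l^T+h_lh_k^T)].$$
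The structure of $P$ gives constants $a,b\ge0$ and $\theta\in\mathbb C$ such that
$$\langle Z(\alpha,\beta),Z(\alpha',\beta')\rangle=a\Re(\bar\alpha\alpha')+\Re(\theta\alpha\alpha')+b\Re(\bar\beta\beta').$$
The proof of (3), applied to $u_k=\bar\alpha\Pi_kh_l$, shows that $Z(\alpha,0)\ne0$ for $\alpha\ne0$. Thus $a>|\theta|$.

For $\lambda\in\{1,i\}$, let $U_\lambda$ have $k$-th column $\bar\lambda\Pi_kh_l$ and all other columns zero. Let $f_\lambda=\Re(\bar s_k\lambda s_l)$. From (8) and independence,
$$D_\xi U_\lambda=Z(\lambda v_k,\bar\lambda d_k),\qquad \mathrm E[F_\xi f_\lambda]=Z(\lambda v_kv_l+\bar\lambda d_k\bar d_l,\;\lambda v_kd_l+\bar\lambda d_kv_l).$$
Average the inner product of these two expressions over $\lambda$. The terms in $\lambda^2$ and $\bar\lambda^2$ cancel, leaving
$$av_k^2v_l+v_k\Re(\theta d_k\bar d_l)+b|d_k|^2v_l\ \ge\ (a-|\theta|)\,v_k^2v_l .$$
If the values at the origin are first subtracted from both expressions, the average is
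$$a\epsilon_k\big(\tfrac12\epsilon_k+v_k\epsilon_l\big)-\epsilon_k\Re(\theta d_k\bar d_l)+b|d_k|^2v_l\ \ge\ \tfrac a2\,\epsilon_k^2,$$
where we used $|d_k|\le v_k$ and $|d_l|\le\epsilon_l$.

In both cases, (5) shows that the integral of the left side is the average of $\mathrm E[\langle JU_\lambda,\psi\rangle f_\lambda]$. This is at most $C\|J\|\sqrt V$. □

*Theorem 1:* With the origin reference, there is $c>0$ such that $V\ge c$ for every admissible design and every $\sigma\in(0,1]$.

*Proof:* By Lemma 1, $\|D_\xi-D_0\|\le C\sum_k\epsilon_k$. Thus $0<\|J\|\le C\max_k\int\epsilon_k^2\,d\nu$. Apply (12). □

*Remark 2:* The signal part of (1) does not vanish at the origin, where every $v_k$ is maximal. Subtracting $\widehat X(0)$ removes the noise bias, but it inserts the sample correlations of the sources into every slice of the tensor.

### B. Comparison with moment methods

A *regular moment estimator of order $r$* is a function of the sample moments up to order $r$ with two properties. It is differentiable at the true moments, and it returns $U$ when given the exact moments of $(H+U)s+\sigma e$, for small $U\in\mathcal U$. The function may depend on $\sigma$ and on the alphabet. As before, $V$ is the trace of its asymptotic covariance.

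*Theorem 2:* If $1\le r\le2(K-N)+1$, there is $c>0$ such that $V\ge c$ for every regular moment estimator of order $r$ and every $\sigma\in(0,1]$.

*Proof:* We first show that no nonzero polynomial $f$ of degree $r'\le r$ vanishes on $H\mathcal A^K$. The argument is a standard one in box spline theory [17]. Since $\pm1,\pm\omega\in\mathcal A$, the constellation contains all signed sums of the $2K$ vectors $\frac12(1\pm\omega)h_k$. By H3, any $2N$ of these vectors span $\mathbb R^{2N}$.

Differentiate $f$ successively along $r'$ distinct vectors of this family. At each step at least $2K-r+1\ge2N$ vectors remain, so one of them lowers the degree by exactly one. The resulting nonzero constant is proportional to an iterated finite difference of $f$ on the constellation. This proves the claim.

Hence $\mathrm Ef(z)^2$ is a positive definite form on polynomials of degree at most $r$, even at $\sigma=0$. By compactness, this holds uniformly for $\sigma\in[0,1]$. The influence function $\psi$ of the estimator is a vector of such polynomials, so its coefficients are at most $C\sqrt V$ in magnitude. Differentiating the consistency condition gives $\mathrm E[\psi'(z)Us]=U$. It follows that $1\le C\sqrt V$. □

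In particular, all regular fourth-order methods have a floor when $K\ge N+2$, and all regular sixth-order methods have one when $K\ge N+3$.

## IV. Uniformly Distributed Points

From now on we use the noise reference, unless otherwise stated. Let $\nu$ be uniform on $[-T,T]^{2N}$. This is the many-point limit of drawing the points at random from a cube.

*Theorem 3:* There is $T_0$ such that this design is admissible for $T\ge T_0$, and the following statements hold.

(i) For each fixed $\tau>0$, we have $V\asymp T^{-2}$ when $T_0\le T\le\tau/\sigma$. The constants may depend on $\tau$.

(ii) For $T=T(\sigma)\ge T_0$, we have $\liminf_{\sigma\to0}\mathrm{eff}>0$ if and only if
$$0<\liminf_{\sigma\to0}\sigma T\le\limsup_{\sigma\to0}\sigma T<\infty .$$

*Proof:* By (6), $v_k\asymp\exp(-\Delta_k)$, where $\Delta_k$ is the gap between the two largest values of $\langle\xi,ah_k\rangle$, $a\in\mathcal A$. These values occur at adjacent symbols. Hence
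$$v_k\le C\sum_{a\in\mathcal A}\exp\big(-|\langle\xi,(\omega-1)ah_k\rangle|\big), \tag{13}$$
and $v_k\ge c$ when $h_k^H\xi$ lies within unit distance of a ray on which $\Delta_k=0$. For $k\ne l$, the map $\xi\mapsto(h_k^H\xi,h_l^H\xi)$ is onto $\mathbb C^2$. For large $T$, integration therefore gives
$$\int v_k\,d\nu\asymp\int v_k^2\,d\nu\asymp T^{-1},\qquad \int v_kv_l\,d\nu\asymp\int v_k^2v_l\,d\nu\asymp T^{-2}.$$
By (3), the diagonal blocks of $J$ have eigenvalues of order $T^{-1}$, while its other blocks are $O(T^{-2})$. Thus all eigenvalues of $J$ have order $T^{-1}$ for $T\ge T_0$.

Inequality (11) now gives $\sqrt V\ge c/T$. If $\sigma T\le\tau$, then (7) gives $\|F_\xi\|_{L^2}\le C_\tau(\sum_{k<l}v_kv_l+\sigma)$. By (5), $\sqrt V\le C_\tau(T^{-1}+\sigma)$, which proves (i).

For (ii), it remains to show that $\mathrm{eff}\to0$ along any sequence with $\sigma T\to\infty$. Fix $(s,e)$. By (7) and (13),
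$$\frac{\|\psi\|}{\sigma}\le C_e\Big(\frac1{\sigma T}+T\sum_k\int v_k\exp(-\sigma^2\|\xi\|^2/4)\,d\nu\Big)\le C_e'\Big(\frac1{\sigma T}+\frac1{(\sigma T)^{2N-1}}\Big).$$
So $\psi/\sigma$ tends to zero pointwise. A subsequence bounded in $L^2$ would tend weakly to zero, contradicting (10). Hence $V/\sigma^2\to\infty$. □

## V. Optimal Points

### A. The visible part of the constellation

*Definition 1:* A vector $s\in\mathcal A^K$ is *visible* if it is the only maximizer of $\langle\xi,Hs\rangle$ for some $\xi$. Otherwise it is *hidden*. A *$k$-edge* is a pair $\{s,s'\}$ that is the full set of maximizers for some $\xi$, where $s_k'=\omega s_k$ and the other coordinates agree. A *$k$-fiber* is a set obtained by fixing all coordinates except the $k$-th.

Let $B$ be the sum of independent binomial variables $\mathrm{Bin}(K-1,\frac12)$ and $\mathrm{Bin}(K-1,1-\frac2q)$. Define
$$\eta=\Pr(B\le2N-2),\qquad \rho=\eta+\tfrac2q\Pr(B=2N-1). \tag{14}$$

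*Lemma 3:*

(i) For $\xi\ne0$, every maximizer is visible. For hidden $s$, we have $p_\xi(s)\le\exp(-c\|\xi\|)$.

(ii) In a $k$-fiber, the visible vectors and the $k$-edges form the empty graph, a path with at most $q/2+1$ vertices, or the full cycle.

(iii) There are $q^K\rho$ visible vectors and, for each $k$, there are $q^K\eta$ $k$-edges.

*Proof:* See Appendix II.

### B. The edge design

For every edge of every source, choose a unit vector whose set of maximizers is that edge. The *edge design* of radius $T$ gives equal weights to these vectors multiplied by $T$. As is usual for locally optimal designs, it depends on $H$.

A family of designs indexed by $\sigma$ is called *well conditioned* if the smallest eigenvalue of $J$ stays bounded away from zero as $\sigma\to0$.

*Theorem 4:* Let $\sigma\to0$ with $T/\log(1/\sigma)\to\infty$ and $\sigma T\to0$. The edge design is well conditioned, and
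$$\lim\mathrm{eff}\ \ge\ \frac{\eta^2}{\eta+\kappa(\rho-\eta)},\qquad \kappa=\frac{2}{|\omega-1|^2}-1. \tag{15}$$
The limit equals $\eta$ if $q=4$, and it equals $1$ if $K\le N$.

*Proof:* Consider the point assigned to a $k$-edge $\{t,t'\}$, and put $\delta=t_k'-t_k$. There, $p_\xi$ differs from the uniform law on the edge by $O(\exp(-cT))=o(\sigma)$. Thus $y=\mp\delta h_k/2+o(\sigma)$ at its two ends. Since $\sigma\xi\to0$, we obtain
$$D_\xi U\to\tfrac14P(\delta h_k\vee\delta u_k),\qquad \frac{F_\xi}\sigma\to\frac{q^K}4(1_{s=t'}-1_{s=t})\,P(\delta h_k\vee\Pi_ke),$$
the second limit being in $L^2$.

Because $P$ is complex linear on the symmetric part,
$$\|P(\delta h_k\vee\delta u)\|^2=|\delta|^4\,\|P(h_k\vee u)\|^2. \tag{16}$$
This positive definite form on $h_k^\perp$ is the same for all $k$-edges. Hence $J$ has a nonsingular block diagonal limit, and the $k$-th column of $\psi/\sigma$ tends to
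$$\eta^{-1}\gamma(s)\,\Pi_ke,\qquad \gamma(s)=\sum_{k\text{-edges }\{t,t'\}}\frac{1_{s=t'}-1_{s=t}}{t_k'-t_k}.$$

A vector lying on two $k$-edges has $\gamma(s)=1/s_k$. A vector lying on one has $|\gamma(s)|=1/|\omega-1|$. Thus a full cycle contributes $q$ to $\sum_s|\gamma(s)|^2$, a path with $j\ge1$ edges contributes $j+\kappa$, and an isolated vertex contributes $0\le\kappa$.

By Lemma 3, the number of paths, including isolated vertices, is $q^K(\rho-\eta)$. Therefore $\mathrm E|\gamma|^2\le\eta+\kappa(\rho-\eta)$, which gives (15). Equality holds if $q=4$, when $\kappa=0$, and if $K\le N$, when $\eta=\rho=1$. □

### C. Upper bounds and phase transition

*Theorem 5:* For any family of admissible designs indexed by $\sigma$, let $\mathcal E=\limsup_{\sigma\to0}\mathrm{eff}$.

(i) In all cases, $\mathcal E\le2qNK^3\rho$.

(ii) If the family is well conditioned, then $\mathcal E\le\rho$.

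(iii) If it is well conditioned, $q=4$, and its support has radius $o(1/\sigma)$, then $\mathcal E\le\eta$. The edge design is thus asymptotically optimal in this class.

*Proof:* Assume $\mathcal E>0$, and take a sequence along which $\mathrm{eff}\to\mathcal E$. Then $V=O(\sigma^2)$. Constants may now depend on the family.

Define a real linear map $L(s)$ from $\mathbb C^N$ to $\mathcal U$ by $L(s)x=\sigma^{-1}\mathrm E[\psi\langle e,x\rangle\mid s]$. Let $L_k(s)$ be its component in column $k$. Bessel's inequality and (10) give
$$V/\sigma^2\ge\sum_k\mathrm E\|L_k(s)\|^2,\qquad \mathrm E[L(s)Us]=U. \tag{17}$$

We start with (ii). Since $J$ is bounded, (11) gives $\int v_1^2v_2\,d\nu\to0$. The integrand is continuous and positive, so the mass of every bounded set tends to zero. For hidden $s$, (9) and Lemma 3(i) then imply
$$\|L(s)\|\le C\int(1+\|\xi\|)\,p_\xi(s)\,d\nu\to0. \tag{18}$$
Take the trace of the identity $\mathrm E[L_k(s)(s_ku)]=u$ on $h_k^\perp$. This gives $\sqrt{2(N-1)}\le\mathrm E\|L_k(s)\|$. By (18) and the Cauchy–Schwarz inequality on the visible set,
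$$2(N-1)\le\rho\,\mathrm E\|L_k(s)\|^2+o(1).$$
Summing over $k$ proves (ii).

For (i), choose $k$ maximizing $w=\int v_k^2\,d\nu$. Then $\|J\|\le Cw$, and (11) gives
$$\int v_k^2v_l\,d\nu\le Cw\sigma,\qquad l\ne k. \tag{19}$$
Take a unit $U_0\in\mathcal U$ supported on column $k$. By (3), $\|JU_0\|\ge\langle U_0,JU_0\rangle\ge cw$. Put $U=JU_0/\|JU_0\|$ and $\ell(s)=L(s)^TU$. Since
$$\langle U,\psi\rangle=\|JU_0\|^{-1}\int\langle D_\xi U_0,F_\xi\rangle\,d\nu,$$
equation (9) yields
$$\|\ell(s)\|\le\frac Cw\int v_k\,(1+\|\xi\|)\,p_\xi(s)\,d\nu. \tag{20}$$

Call $s$ *deep* if it differs from every visible vector in at least two coordinates. Such a vector is hidden, so $1+\|\xi\|\le Cp_\xi(s)^{-1/4}$. Since $p_\xi$ has a visible mode, (6) also gives $p_\xi(s)\le Cv_lv_j$ for some distinct $l,j$ depending on $\xi$. We may label them so that $l\ne k$. For each such pair, Hölder's inequality and (19) give
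$$\int v_k(v_lv_j)^{3/4}d\nu\le\Big(\int v_k^2v_l\,d\nu\Big)^{1/2}\Big(\int v_l^{1/2}v_j^{3/2}\,d\nu\Big)^{1/2}\le Cw\sqrt\sigma .$$
Summing over the pairs in (20) shows that $\ell(s)\to0$ for every deep $s$.

The remaining vectors form a fraction at most $qK\rho$ of $\mathcal A^K$. As $\|Us\|\le\sqrt K$, it follows from (17) that
$$1=\mathrm E\langle\ell(s),Us\rangle\le\sqrt{qK^2\rho}\,\sqrt V/\sigma+o(1).$$
This proves (i). Statement (iii) is proved in Appendix III. □

The right side of (15) is at least $\rho-(1+\kappa)(\rho-\eta)$. Every atom of $B$ has probability $O(K^{-1/2})$. For fixed $q$, the best high-SNR efficiency of well-conditioned designs is therefore $\rho+O(K^{-1/2})$, uniformly in $N$ and $H$. Table I evaluates the bounds for the configurations simulated in [4].

**Table I.** Best high-SNR efficiency of well-conditioned designs (bounds rounded outward).

| Sources | $(N,K)$ | Lower bound (15) | Upper bound $\rho$ |
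|---|---|---|---|
| 4-PSK | (3,4) | 0.89 | 0.94 |
| 4-PSK | (4,6) | 0.82 | 0.89 |
| 4-PSK | (3,5) | 0.63 | 0.75 |
| 8-PSK | (3,4) | 0.62 | 0.79 |
| 8-PSK | (4,5) | 0.81 | 0.91 |

*Corollary 1:* Let $\mathcal E^*(H)=\limsup_{\sigma\to0}\sup_\nu\mathrm{eff}$, where the supremum runs over all admissible designs. Fix $q$, and let $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$. For any sequence of matrices satisfying H1–H3,
$$\mathcal E^*(H)\to\begin{cases}1,&\alpha<4q/(3q-4),\\[2pt]0,&\alpha>4q/(3q-4),\end{cases}$$
and the convergence is exponentially fast in $N$.

*Proof:* We have $\mathrm EB=(K-1)(3q-4)/(2q)$. By Hoeffding's inequality, $1-\eta$ is exponentially small in the first case, and $\rho$ is exponentially small in the second. Apply Theorems 4 and 5(i). □

### D. Unknown noise variance

The accuracy of the designs above does not require exact knowledge of $\sigma$. It suffices to move the reference point of [4] away from the origin.

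*Proposition 1:* Fix $\zeta$ such that $\langle\zeta,Hs\rangle$ has a unique maximizer, which holds for almost every $\zeta$. Put $\xi_0=T_1\zeta$, where $T_1/\log(1/\sigma)\to\infty$ and $\sigma T_1\to0$. Replacing $\sigma^2I$ by $\widehat X(\xi_0)$ changes the efficiency by $o(1)$, both for the design of Theorem 4 and for the uniform design with $T\asymp1/\sigma$.

*Proof:* All $v_k(\xi_0)$ decay faster than any power of $\sigma$. Hence $D_{\xi_0}=O(\sigma^3)$, and (7) gives $\|F_{\xi_0}\|_{L^2}=O(\sigma^2)$. Subtracting these from $D_\xi$ and $F_\xi$ changes $J$ by $O(\sigma^3)$. It changes $\int D_\xi^TF_\xi\,d\nu$ by $O(\sigma^2\int\|D_\xi\|\,d\nu+\sigma^3)$ in $L^2$.

Both $\int\|D_\xi\|\,d\nu$ and the eigenvalues of $J$ have order $1$ for the edge design and order $\sigma$ for the uniform design. Thus $\psi$, whose $L^2$ norm has order $\sigma$, changes by $O(\sigma^2)$. □

## VI. Conclusion

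For PSK sources, the high-SNR accuracy of the least squares CONFAC fit is governed by the convex hull of the received constellation. With the noise reference, avoiding an error floor forces the design away from the origin, and distant points are insensitive to the deep interior of the hull. In large arrays with $K/N$ below $4q/(3q-4)$, almost every symbol vector is a vertex, and second-order derivatives approach the known-symbol bound. Above that ratio, no choice of points achieves a nonvanishing efficiency.

These results take the sample size to infinity first, then the SNR, and then the array size. The edge design is a benchmark, since it depends on $H$ and uses $Kq^K\eta$ points. The upper bounds concern criterion (2) with the noise reference, and do not cover matrix-weighted criteria. Finite-sample guarantees, and the corresponding threshold for third-order derivatives, remain to be studied.

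## Appendix I

*Proof of Lemma 1:* We drop the source index and prove $|\mathrm E_\xi(s-m)^2|\le|m|^2$.

For $q=4$, a rotation turns $s$ into $(\pm1\pm i)/\sqrt2$, with independent signs of means $t_1,t_2$. The claim becomes $|t_1^2-t_2^2|\le t_1^2+t_2^2$.

For $q\ge6$, we use two independent copies $s,s'$, as in Ginibre's method [18]. Put $r=|s+s'|^2/4$. Then
$$\mathrm E_\xi(s-m)^2=\tfrac12\mathrm E_\xi(s-s')^2,\qquad |m|^2=\mathrm E_\xi(2r-1),\qquad \tfrac12|s-s'|^2=2(1-r).$$
Relative to the uniform law $\mathrm E_0$, the density of the pair is proportional to $\exp\langle x,s+s'\rangle$, where $x=h^H\xi$. Expand this exponential. The constant term and the odd terms contribute zero to both expectations. It thus suffices to show that
$$\mathrm E_0\big[(4r-3)\langle x,s+s'\rangle^{2n}\big]\ge0,\qquad n\ge1. \tag{21}$$

Write $s'=\omega^ts$, so that $s+s'=2\cos(\pi t/q)\,\omega^{t/2}s$. Given $t$, the mean of $\langle x,s+s'\rangle^{2n}$ is $r^n$ times a nonnegative number depending only on the parity of $t$.

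Given this parity, $\omega^t$ is uniform on a regular polygon with $q/2\ge3$ vertices. Hence $r$ has mean $1/2$ and second moment $3/8$, and $(4r-3)r$ has mean zero. The pointwise inequality $(4r-3)r^n\ge(3/4)^{n-1}(4r-3)r$ now gives (21). □

## Appendix II

*Proof of Lemma 3:* (i) For $\xi\ne0$, the maximizers form a product $\prod_k\mathcal A_k$. Each $\mathcal A_k$ is one symbol, two adjacent symbols, or all of $\mathcal A$. Let $E_k$ be the real span of its differences.

The sum $\sum_kE_kh_k$ is orthogonal to $\xi$, so it is direct by H3. We can therefore perturb the restrictions of $\xi$ to its summands independently, and make any element of the product the unique maximizer. A hidden vector thus maximizes for no unit $\xi$. By compactness, its deficit from the maximum is at least $c\|\xi\|$, which gives the bound on $p_\xi(s)$.

(ii) Fix the symbols $s_l$, $l\ne k$. The points $\xi$ for which each $s_l$ uniquely maximizes $\langle\xi,ah_l\rangle$ over $a\in\mathcal A$ form an open convex cone. Its image under $\xi\mapsto h_k^H\xi$ is empty, an open sector of angle at most $\pi$, or the whole plane. Visible vectors correspond to the PSK decision sectors that this image meets, and edges to the open boundary rays that it meets. The three cases follow.

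(iii) We use Zaslavsky's formula [19]. A finite family of linear hyperplanes divides a real vector space into $\sum_{\mathcal S}(-1)^{|\mathcal S|-\operatorname{rank}\mathcal S}$ regions, where the sum runs over all subfamilies.

Since $q$ is even, visible vectors correspond to the regions cut out by the hyperplanes orthogonal to $(\omega-1)ah_k$. There are $g=q/2$ of these per source. If $\mathcal S$ contains $j_k$ hyperplanes of source $k$, then H3 gives its rank as $\min\{2N,\sum_k\min(2,j_k)\}$. Moreover,
$$\sum_j\binom gj(-1)^{j-\min(2,j)}x^{\min(2,j)}=(1+x)(1+(g-1)x)=:Q(x).$$
Write $Q(x)^K=(1+x)\sum_ja_jx^j$, with $a_{-1}=0$. The number of regions is
$$\sum_j(-1)^{\max(j-2N,0)}(a_j+a_{j-1})=2\sum_{j\le2N-1}a_j .$$
The numbers $2a_j/q^K$ form the distribution of $B$ plus an independent Bernoulli variable of mean $1-2/q$. The count is therefore $q^K\rho$.

The $k$-edges with a given direction correspond to the regions induced on the associated hyperplane, which has dimension $2N-1$. On this hyperplane, the other hyperplanes of source $k$ coincide. The same computation, with $(1+x)Q(x)^{K-1}$ in place of $Q(x)^K$, gives $2q^{K-1}\eta$ regions. Multiplying by the $q/2$ directions gives $q^K\eta$. □

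## Appendix III

*Proof of Theorem 5(iii):* We keep the notation of the proof of (ii). For $k\ne l$ and any $j$, we have $\int v_jv_kv_l\,d\nu=O(\sigma)$. This follows from (11), together with $2v_jv_k\le v_j^2+v_k^2$ when the three indices are distinct. By (3) and (6), the term containing $\langle\xi,x\rangle$ in (9) then contributes $o(1)$ to $L(s)$, because the radius is $o(1/\sigma)$. Thus
$$L(s)x=q^KJ^{-1}\int p_\xi(s)\,D_\xi^TP(y\vee x)\,d\nu+o(1). \tag{22}$$

The integrands in (22) and in $J$ are continuous functions of $p_\xi$, which lies in a compact simplex. Pass to a weak limit of the law of $p_\xi$ under $\nu$. By (11) and (18), almost every limiting product distribution has at most one nondegenerate factor and is supported on visible vectors. The limit of $J$ is therefore block diagonal, and it is nonsingular by assumption. Only distributions supported on a given $k$-fiber contribute to the limit of $L_k$ on that fiber.

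For a fiber $f$ with $n_f$ edges, put, in this limit,
$$t_f=\sum_{s\in f}\operatorname{tr}\big(u\mapsto L_k(s)(s_ku)\big),\qquad S_f=\sum_{s\in f}\|L_k(s)\|^2,$$
where the traces are taken on $h_k^\perp$. We claim that
$$t_f^2\le2(N-1)\,n_fS_f. \tag{23}$$
For a full cycle, $n_f=4$ and this is the Cauchy–Schwarz inequality.

Otherwise, at most three symbols of the fiber are visible. A limit of tilted 4-PSK laws still has two independent signs. If it is nondegenerate, it must then be supported on an edge.

By (16) and (22), an edge with increment $\delta$ contributes $\pm\beta W(\Pi_kx/\delta)$ to $L_k(s)x$ at its two ends. Here $\beta\ge0$, and the operator $W$ on $h_k^\perp$ depends only on $k$. Adjacent increments are orthogonal and have squared modulus $2$. Summing over the edges of $f$ gives
$$t_f=\Big(\sum\beta\Big)\operatorname{tr}W,\qquad S_f=\Big(\sum\beta^2\Big)\|W\|^2,$$
which proves (23).

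Finally, (17) gives $\sum_ft_f=2(N-1)q^K$, and Lemma 3 gives $\sum_fn_f=q^K\eta$. Applying the Cauchy–Schwarz inequality to (23) yields $2(N-1)\le\eta\,\mathrm E\|L_k(s)\|^2$. Summing over $k$ and using (17) completes the proof. □

## References

[1] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, vol. 80, pp. 897–902, 2000.

[2] P. Comon and M. Rajih, "Blind identification of under-determined mixtures based on the characteristic function," *Signal Processing*, vol. 86, pp. 2271–2281, 2006.

[3] X. Luciani, A. L. F. de Almeida, and P. Comon, "Blind identification of underdetermined mixtures based on the characteristic function: the complex case," *IEEE Trans. Signal Process.*, vol. 59, pp. 540–553, 2011.

[4] A. L. F. de Almeida, X. Luciani, A. Stegeman, and P. Comon, "CONFAC decomposition approach to blind identification of underdetermined mixtures based on generating function derivatives," *IEEE Trans. Signal Process.*, vol. 60, 2012.

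[5] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, pp. 2965–2973, 2007.

[6] L. Albera, A. Ferréol, P. Comon, and P. Chevalier, "Blind identification of overcomplete mixtures of sources (BIOME)," *Linear Algebra Appl.*, vol. 391, 2004.

[7] A. Slapak and A. Yeredor, "Weighting for more: Enhancing characteristic-function based ICA with asymptotically optimal weighting," *Signal Processing*, vol. 91, 2011.

[8] A. Slapak and A. Yeredor, "Charrelation matrix based ICA," in *Latent Variable Analysis and Signal Separation*. Springer, 2012.

[9] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *J. Roy. Statist. Soc. B*, vol. 43, 1981.

[10] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, and Y. Bi, "Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA," arXiv:2611.11852, 2026.

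[11] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[12] M. Behr and A. Munk, "Minimax estimation in linear models with unknown design over finite alphabets," arXiv:1711.04145, 2017.

[13] C. G. Puntonet, A. Prieto, C. Jutten, M. Rodríguez-Álvarez, and J. Ortega, "Separation of sources: A geometry-based procedure for reconstruction of n-valued signals," *Signal Processing*, vol. 46, 1995.

[14] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[15] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

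[17] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*. Springer, 1993.

[18] J. Ginibre, "General formulation of Griffiths' inequalities," *Comm. Math. Phys.*, vol. 16, 1970.

[19] T. Zaslavsky, "Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes," *Mem. Amer. Math. Soc.*, no. 154, 1975.
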